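# HOW MANY POSES DOES AN ORBIT MEMORY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group-orbit Hopfield network can integrate over all poses of a memory or sum over finitely many. Retrieval does not contract along the orbit, so the sampling error accumulates with depth. We determine, up to constant factors, the least number of weighted poses that keeps $T$ sampled steps within $\varepsilon$ of the continuous trajectory. For large inverse temperature $\beta$, and $\varepsilon$ below a fixed power of $1/\beta$, this number is

$$\min\{1/\varepsilon,\,N\}^{q},\qquad\text{where}\quad N\log(1+N/\beta)=\log(T/\varepsilon).$$

Here $q=1$ for multi-frequency $\mathrm{SO}(2)$ memories and $q=3$ for full-rank $\mathrm{SO}(3)$ vector channels. The constants are uniform in $\beta$, $\varepsilon$ and $1\le T\le\infty$, and the lower bound allows arbitrary poses and positive weights. In particular, $\Theta(\varepsilon^{-3})$ well-chosen rotations hold every pose of a molecule to accuracy $\varepsilon$ forever. By contrast, $Q$ random rotations make a pose error that does not shrink with $Q$ after order $\sqrt Q$ steps.

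## 1 INTRODUCTION

Anonymous (2027) extend modern Hopfield networks (Ramsauer et al., 2021) from stored vectors to stored group orbits. Their model, the G-MHN, returns both an object and its pose. It has a continuous backend, which integrates against Haar measure, and a sampled backend, which sums over a weighted bank of $Q$ poses. To compare them, the authors refine a product grid until the two trajectories agree. On molecular data, three steps at tolerance $10^{-3}$ take $512{,}000$ rotations. This raises a question: how many poses does the best possible bank need, and how does that number grow with depth?

Depth matters here in a way that it does not for point memories. An isolated stable attractor absorbs a small error in the update. An orbit attractor does not, since all its poses have equal energy and any ripple left by sampling moves the state along it. One remedy is to make the ripple very small, but the resulting guarantee deteriorates with $T$. Another is to sample a fine finite subgroup, so that the ripple is periodic. That works on a circle, but $\mathrm{SO}(3)$ has no fine finite subgroups.

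We show that a bank can instead be designed so that its sampling error traps the pose. We then prove that no bank improves on the better of two strategies, suppressing the error or shaping it.

The paper makes three contributions.

- **A sharp pose budget.** We give matching upper and lower bounds in all three parameters $(\beta,\varepsilon,T)$, for both groups that have a continuous G-MHN backend.
- **Unlimited depth from a finite bank.** We construct banks of $O(\varepsilon^{-q})$ poses that follow the continuous network from every nearby query for all time.
- **Standard samplers.** Product grids are optimal up to a constant until the budget saturates. Random banks have error of order $\min\{T/\sqrt Q,1\}$.

## 2 Related Works

Anonymous (2027) propagate backend errors through products of Lipschitz constants and select $Q$ empirically. Their retrieval certificates concern identity and distance to the orbit, and give no lower bound on $Q$. The closest sharp results concern a single evaluation. Moment matching compresses Gaussian mixtures (Ghosal & van der Vaart, 2001), and Ma et al. (2024) determine the optimal order in one dimension. Aggarwal & Alman (2022) determine the polynomial degree needed to approximate an exponential. The two regimes of our parameter $N$ already occur in those works, and our finite-depth upper bound uses their method. What is new here is the lower bound for trajectories and the saturation at $\varepsilon^{-q}$.

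It is well known that heterogeneity makes a continuous attractor drift toward a few discrete states (Zhang, 1996; Renart et al., 2003). Ságodi et al. (2024) describe this drift by a persistent slow manifold and bound the error linearly in time. Kilpatrick et al. (2013) use periodic heterogeneity to pin a ring attractor, and we borrow that idea. In our setting the potential cannot be chosen directly: it has to be produced by a few positive weights seen through a much wider Gaussian kernel. Noorman et al. (2024) show that a few threshold-linear neurons can be tuned to form an exact ring attractor. A lower bound must therefore exclude such tuning for the Hopfield update.

## 3 Sampled and Continuous Retrieval at Matched Accuracy

### 3.1 Updates

Let $G$ act orthogonally on $\mathbb R^d$, and let $\xi$ be a unit prototype with orbit $\mathcal M$. We treat two settings, each with trivial stabilizer.

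- **(S2)** $G=\mathrm{SO}(2)$ acts in any representation. The nonzero frequencies present in $\xi$ have greatest common divisor one. Put $q=1$.
- **(S3)** $G=\mathrm{SO}(3)$ acts on $\mathbb R^{n\times3}$ by $X\mapsto XR^\top$, and $\xi$ has rank three. Put $q=3$.

For a probability measure $\mu$ on $G$, define the evidence, update and energy by

$$Z_\mu(x)=\int e^{\beta\langle g\xi,x\rangle}d\mu(g),\qquad F_\mu=\beta^{-1}\nabla\log Z_\mu,\qquad E_\mu(x)=\tfrac12\|x\|^2-\beta^{-1}\log Z_\mu(x). \tag{1}$$

A *bank of $Q$ poses* is such a measure with at most $Q$ atoms. The continuous backend uses Haar measure $\nu$, for which we omit the subscript.

### 3.2 The pose budget

Fix $0<r_0\le1$ below half the reach of $\mathcal M$, and let $\mathcal U=\{x:\operatorname{dist}(x,\mathcal M)\le r_0\}$. For $T\in\{1,2,\dots,\infty\}$, set

$$\operatorname{Err}_T(\mu)=\sup_{x\in\mathcal U}\ \sup_{t\in\mathbb N,\ t\le T}\|F_\mu^t(x)-F^t(x)\|. \tag{2}$$

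The *pose budget* $Q^\star(\beta,\varepsilon,T)$ is the least size of a bank with $\operatorname{Err}_T\le\varepsilon$. The bank may depend on $\xi,\beta,\varepsilon,T$, but not on the query.

### 3.3 Pose drift and pinning

For large $\beta$, the continuous network has an attracting orbit $\mathcal O=Gx^\star$ of fixed points near $\mathcal M$. Define the relative sampling error and its restriction to that orbit:

$$f=Z_\mu/Z-1,\qquad u=f|_{\mathcal O}. \tag{3}$$

Identify $\mathcal O$ with $G$ through $h\mapsto hx^\star$. Then $u=\mathsf K(\mu-\nu)$, where $\mathsf K$ is the integral operator with kernel $e^{\beta\langle g\xi,hx^\star\rangle}/Z(x^\star)$. Appendix A shows that, after a transient, the point $y_t\in\mathcal O$ nearest to the sampled state obeys

$$y_{t+1}=y_t+\beta^{-1}\operatorname{grad}u(y_t)+O(\beta^2\eta^2). \tag{4}$$

Here $\operatorname{grad}$ is the gradient along $\mathcal O$, and $\eta$ bounds the $C^2$ norm of $f$ near $\mathcal O$. Thus the pose performs gradient ascent on the sampling error. Algorithm 1 chooses that error so that every ascent path is short.

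**Algorithm 1: A bank for unlimited depth** (constants are fixed in Appendix D)

1. **Input:** $\xi,\beta,\varepsilon$. Put $r=c\varepsilon$ and choose a maximal $r$-separated set $\mathcal N\subset\mathcal O$.
2. Smooth and center $-\operatorname{dist}(\cdot,\mathcal N)^2/(2r)$ to get a polynomial $\Phi$ of degree $O(1/r)$.
3. Solve $\mathsf K\varphi=\Phi$, and form the measure $(1+a\varphi)\nu$ with a very small amplitude $a$.
4. **Output:** a positive quadrature for this measure, exact to a large multiple of the degree of $\Phi$.

## 4 Pose-Budget Guarantees

Put $\omega(s)=s\log(1+s/\beta)$, and let $N_\beta$ be its inverse, with $N_\beta(\infty)=\infty$.

**Theorem 1 (Sharp pose budget).** *In settings (S2) and (S3) there are $\beta_0,p,c,C>0$, depending only on the representation, $\xi$ and $r_0$, with the following property. For all $\beta\ge\beta_0$, $0<\varepsilon\le\beta^{-p}$ and $1\le T\le\infty$, with $L=\log(T/\varepsilon)$,*

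$$c\,\min\{\varepsilon^{-1},N_\beta(L)\}^q\ \le\ Q^\star(\beta,\varepsilon,T)\ \le\ C\,\min\{\varepsilon^{-1},N_\beta(L)\}^q. \tag{5}$$

As depth increases, the budget passes through three regimes.

| Range | Order of $Q^\star$ | Attained by |
|---|---|---|
| $L\le\beta$ | $(\beta L)^{q/2}$ | Haar quadrature |
| $\beta\le L\le\omega(1/\varepsilon)$ | $\big(L/\log(1+L/\beta)\big)^q$ | Haar quadrature |
| $L\ge\omega(1/\varepsilon)$ | $\varepsilon^{-q}$ | Algorithm 1 |

The theorem also gives the lifetime of a pose. Fix $\beta$ and let $Q$ grow. At a tolerance equal to a small multiple of $Q^{-1/q}$, the best bank lasts $\exp(\Theta(Q^{1/q}\log Q))$ steps. At a large multiple it lasts forever.

The main obstacle to the lower bound is the remainder in Eq. (4). It involves $f$ off the orbit, where $f$ can be much larger than $u$, so a tuned bank might use it to cancel the drift. The next estimate excludes this. Let $\mathcal V$ be the $\beta^{-1/2}$-neighborhood of $\mathcal O$.

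**Proposition 1 (Control off the orbit).** *There is $\kappa>0$ such that, for $\beta\ge\beta_0$ and every probability measure $\mu$ with $\|u\|_2\le1$,*

$$\|f\|_{C^2(\mathcal V)}\le\beta^C\|u\|_2^{1/2+\kappa}. \tag{6}$$

Because the exponent exceeds $1/2$, the quadratic remainder is smaller than the drift whenever $u$ is small.

**Proposition 2 (Pinning is necessarily faint).** *If $\beta\ge\beta_0$ and a finite bank has $\operatorname{Err}_\infty\le\varepsilon\le\beta^{-p}$, then $\|f\|_{C^2(\mathcal V)}\le e^{-c\,\omega(1/\varepsilon)}$.*

The very small amplitude in Algorithm 1 is therefore unavoidable. Appendix C proves both propositions and the lower bound in Eq. (5). Appendix D proves the upper bound.

## 5 Standard Samplers and Larger Memories

### 5.1 Product grids

Consider $N$ equally spaced angles on $\mathrm{SO}(2)$, or the $N\times N\times N$ Euler–Legendre grid on $\mathrm{SO}(3)$. Each integrates all polynomials of degree below $N$ exactly. Appendix D.1 uses nothing else, so these grids attain the first two rows of the table. In those regimes, replacing the baseline grid of Anonymous (2027) by any other fixed bank saves at most a constant factor.

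### 5.2 Random poses

**Theorem 2 (Random banks).** *Fix $\beta\ge\beta_0$ and $\delta\in(0,1)$. Let $\mu$ give equal weight to $Q$ independent Haar samples. For large $Q$, with probability at least $1-\delta$,*

$$c\min\{T/\sqrt Q,1\}\le\operatorname{Err}_T(\mu)\le C\min\{T/\sqrt Q,1\}\qquad\text{for all }1\le T\le\infty. \tag{7}$$

*Here $c$ and $C$ may also depend on $\beta$ and $\delta$.*

Adding random samples postpones the pose error but does not reduce its eventual order.

### 5.3 Several stored orbits

**Corollary 1 (Several memories).** *Store finitely many further unit-norm orbits at distance at least $4r_0$ from $\mathcal M$, with fixed positive priors, and sample them arbitrarily. Suppose that $\beta\ge\beta_0$, $\varepsilon\le\beta^{-p}$ and $L\le r_0^2\beta$. Then $\Theta((\beta L)^{q/2})$ poses of $\xi$ are necessary and sufficient to match the continuous network on $\mathcal U$ for $T$ steps. The constants may depend on the priors.*

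Both results are proved in Appendix E.

## 6 Conclusion

The cost of sampling an orbit grows polylogarithmically with depth and then saturates at $\varepsilon^{-q}$. Before saturation, accurate quadrature is optimal. After it, the optimum is attained by a bank whose error traps the pose.

The results assume exact arithmetic and a query-independent bank. By Proposition 2, the saturated regime relies on energy barriers far below machine precision. We have not optimized $p$ or the constants, so we make no numerical prediction for the reported grid of $512{,}000$ rotations. Coarser tolerances, higher-order $\mathrm{SO}(3)$ features, and several memories with $L\gg\beta$ are not covered.

## AI USE STATEMENT

An AI system derived and wrote this paper. No proof relies on numerical computation, and none has been machine-checked.

## APPENDIX: NOTATION

The constants $c,C$ may change from line to line. Except where stated in Appendix E, they depend only on the representation, $\xi$ and $r_0$. We take $\beta_0$ and $p$ sufficiently large. The rotation angle $\theta(g)\in[0,\pi]$ defines a bi-invariant metric on $G$, and $\|\cdot\|_2$ is the norm of $L^2(\nu)$.

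For $K\ge1$ and fixed $k,b>0$,

$$K\omega(s)\le\omega(Ks)\le K^2\omega(s),\qquad \sum_{\ell\ge m}(1+\ell)^ke^{-b\omega(\ell)}\le\beta^{C_{k,b}}e^{-b\omega(m)/2}. \tag{N.1}$$

The second bound follows from $\omega(\ell)\ge\ell\log2$ for $\ell\ge\beta$.

Let $H(x)=\max_g\langle g\xi,x\rangle$. For $\|x\|\le2$,

$$Z(x)\ge\beta^{-C}e^{\beta H(x)},\qquad \|D^jZ_\mu(x)\|\le\beta^jZ_\mu(x)\le\beta^je^{\beta H(x)}. \tag{N.2}$$

For the first bound, integrate over a ball of radius $1/\beta$ about a maximizer.

Convexity of $\log Z_\mu$ gives the usual descent inequality

$$E_\mu(F_\mu(x))\le E_\mu(x)-\tfrac12\|F_\mu(x)-x\|^2. \tag{N.3}$$

## A Dynamics Near the Attractor

Let $\Sigma$ be the normal disc of $\mathcal M$ with center $\xi$ and radius $r_0$. Since $G$ acts freely on $\mathcal M$, each $x\in\mathcal U$ is uniquely $g\sigma$ with $(g,\sigma)\in G\times\Sigma$. These coordinates are smooth and bi-Lipschitz.

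**Lemma A.1 (Continuous dynamics).** *The map $F$ sends $\mathcal U$ into the tube of radius $r_0/2$ and has the form*

$$F(g,\sigma)=(g\,\gamma(\sigma),\,s(\sigma)),$$

*where $\gamma$ is $C$-Lipschitz and $s$ is $\frac12$-Lipschitz. The fixed point $x^\star$ of $s$ is fixed by $F$. Moreover $x^\star=B\xi$, where $B$ is symmetric, commutes with $G$, and tends to $I$ as $\beta\to\infty$.*

*Proof.* Let $\pi$ be the nearest-point projection onto $\mathcal M$. Write $x=y+n$ with $y=\pi(x)$, and let $S_n$ be the shape operator, so that $\|S_n\|\le\frac12$. The function $\frac12\|x-\cdot\|^2$ on $\mathcal M$ has its unique minimum at $y$, with Hessian $I-S_n$. Laplace's method gives, uniformly on $\mathcal U$,

$$F(x)\to y,\qquad DF(x)=\beta\operatorname{Cov}_x(g\xi)\to(I-S_n)^{-1}\operatorname{Proj}_{T_y\mathcal M}=D\pi(x).$$

See also Kharitenko et al. (2025) for this limit. Equivariance gives the stated form of $F$. The limit shows that $\gamma$ and $s$ converge in $C^1(\Sigma)$ to the constants $e$ and $\xi$, which gives the Lipschitz bounds.

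Write $\xi=\sum_j\xi_j$, using its nonzero frequency components in (S2) and the three terms of its SVD in (S3). The $\xi_j$ lie in mutually orthogonal invariant subspaces $V_j$, so their span $W$ is normal to $\mathcal M$ at $\xi$.

We have $F(W)\subset W$. In (S2), the posterior at a point of $W$ is even in the angle. In (S3), use the right singular vectors as a basis. The posterior is then invariant under conjugation by diagonal sign matrices, so its mean rotation is diagonal.

Hence $F=s$ on $W\cap\Sigma$, and this set is invariant. It follows that $F(x^\star)=x^\star=\sum_jb_j\xi_j$ with $b_j\to1$. Let $B$ equal $b_j$ on $V_j$ and the identity on the orthogonal complement. □

Since $x^\star\to\xi$, the geometry of $\mathcal O$ is bounded uniformly in $\beta$.

For a smooth function $f>-1$, put $\widetilde F=F+\beta^{-1}\nabla\log(1+f)$ and $u=f|_{\mathcal O}$, and define $\operatorname{Err}_T$ as in Eq. (2). For the function in Eq. (3), $\widetilde F=F_\mu$. Write $x_t=\widetilde F^t(x_0)$.

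**Lemma A.2 (Perturbed dynamics).** *Let $\eta\le\beta^{-3}$.*

*(a) If $\|f\|_{C^2(\mathcal U)}\le\eta$ and $x_0\in\mathcal U$, then*

$$\|x_t-F^t(x_0)\|\le Ct\eta,\qquad \operatorname{dist}(x_t,\mathcal O)\le C(\eta+2^{-t}),\qquad \|F^{t+1}(x_0)-F^t(x_0)\|\le C2^{-t}.$$

*(b) If $\|f\|_{C^2(\mathcal V)}\le\eta$ and $\operatorname{dist}(x_t,\mathcal O)=O(\eta)$, then Eq. (4) holds.*

*(c) Let $\|f\|_{C^2(\mathcal V)}\le\eta$ and $\Gamma=\max\|\operatorname{grad}u\|>0$. Suppose that $\operatorname{grad}u$ is $m\Gamma$-Lipschitz and that $\beta^3\eta^2\le c\Gamma$ for a sufficiently small $c$. Then*

$$\operatorname{Err}_T\ge c\min\{T\Gamma/\beta,\ 1/m\}.$$

*Proof.* (a) The perturbation changes each coordinate by at most $C\eta$ per step. Since $s$ contracts, the $\sigma$-coordinates of the two trajectories stay within $C\eta$ of each other. By bi-invariance and the Lipschitz bound on $\gamma$, the distance between their $g$-coordinates grows by at most $C\eta$ per step. The other two claims follow from $\|s^t(\sigma)-x^\star\|\le C2^{-t}$ and $\gamma(x^\star)=e$.

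(b) At $y\in\mathcal O$, the matrix $DF(y)$ is symmetric and is the identity on $T_y\mathcal O$. It therefore preserves the normal space. Since $\|D^2F\|\le C\beta^2$,

$$x_{t+1}-y_t=DF(y_t)(x_t-y_t)+\beta^{-1}\nabla f(y_t)+O(\beta^2\eta^2).$$

The first term is normal and has size $O(\eta)$. The point of $\mathcal O$ nearest to $y+v$ is $y+\operatorname{Proj}_{T_y\mathcal O}v+O(\|v\|^2)$. This gives Eq. (4).

(c) Start at a point $x_0=y_0\in\mathcal O$ where $\|\operatorname{grad}u\|=\Gamma$. The continuous trajectory is constant. By contraction of $s$, the perturbed trajectory stays within $C\eta$ of $\mathcal O$, so (b) applies at every step. While $\|y_t-y_0\|\le1/(4m)$, each step advances by at least $\Gamma/(2\beta)$ in the direction of $\operatorname{grad}u(y_0)$. Hence some $t\le T$ has

$$\|y_t-y_0\|\ge\min\{T\Gamma/(2\beta),\,1/(4m)\}.$$

Finally, $\|y_t-y_0\|\le2\|x_t-y_0\|$. □

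## B Harmonic Estimates

Let $\mathcal H_\ell$ be the space of real Fourier modes or Wigner functions of degree $\ell$. Put $\mathcal P_N=\bigoplus_{\ell\le N}\mathcal H_\ell$, so that $\dim\mathcal P_N\asymp(1+N)^q$. Degrees add under multiplication, and all functions $g\mapsto\langle gv,w\rangle$ lie in a fixed space $\mathcal P_{k_0}$.

The reproducing kernel $R_\ell$ of $\mathcal H_\ell$ is $1$ for $\ell=0$. Otherwise it is $2\cos\ell\theta$ on $\mathrm{SO}(2)$ and $(2\ell+1)\sin((\ell+\frac12)\theta)/\sin(\theta/2)$ on $\mathrm{SO}(3)$. The component $\mu_\ell\in\mathcal H_\ell$ of a probability measure is an average of translates of $R_\ell$, so

$$\|\mu_\ell\|_2\le\|R_\ell\|_2\le2\ell+1. \tag{B.1}$$

Invariant vector fields $A$ preserve $\mathcal P_N$. Bernstein's inequality along their integral circles gives $\|Av\|_\infty\le CN\|v\|_\infty$ for unit $A$ and $v\in\mathcal P_N$. In particular, $\|v\|_{C^2}\le C(1+\ell)^3\|v\|_2$ on $\mathcal H_\ell$.

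The Fejér kernel $J_n=(\sum_{\ell\le n}R_\ell)^2/\dim\mathcal P_n$ is a probability density in $\mathcal P_{2n}$. Summation by parts gives $|\sum_{\ell\le n}R_\ell|\le Cn^{(q-1)/2}\theta^{-(q+1)/2}$ for $n\ge1$. Consequently,

$$J_n(e)=\dim\mathcal P_n,\qquad\int_{\theta>\theta_0}J_n\,d\nu\le\frac C{n\theta_0}. \tag{B.2}$$

**Lemma B.1 (Polynomial approximation).** *Let $\psi\in\mathcal P_{k_0}$ have oscillation $O(\beta)$. For each $\ell\ge1$, some element of $\mathcal P_{\ell-1}$ is uniformly within $2e^{\max\psi-c\omega(\ell)}$ of $e^\psi$.*

*Proof.* Write $\psi=\max\psi+b(\tau-1)$, with $b=C\beta$ and $|\tau|\le1$. In Chebyshev polynomials,

$$e^{b(\tau-1)}=\sum_{j\in\mathbb Z}e^{-b}I_j(b)\,T_{|j|}(\tau).$$

The coefficients form a probability law with moment generating function $e^{b(\cosh t-1)}$. Keep the terms with $|j|<s:=\ell/k_0$. For $t=\log(1+s/b)$ we have $b(\cosh t-1)\le\frac12bt\sinh t\le\frac12ts$. Chernoff's bound shows that the omitted mass is at most $2e^{-ts/2}\le2e^{-c\omega(\ell)}$. □

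**Lemma B.2 (Quadrature).** *For $N\ge1$, every probability measure $\mu'$ agrees on $\mathcal P_N$ with a bank $\mu$ of at most $CN^q$ poses. Any such pair satisfies*

$$\|(Z_\mu-Z_{\mu'})/Z\|_{C^2(\mathcal U)}\le\beta^Ce^{-c\omega(N)}.$$

*Proof.* Existence is Carathéodory's theorem applied to the moment vector, as in Tchakaloff (1957). Taking at most two derivatives in $x$ multiplies the integrand of Eq. (1) by an element of $\mathcal P_{2k_0}$ bounded by $\beta^2$. For $N\ge4k_0$, approximate the exponential in $\mathcal P_{N-2k_0}$ by Lemma B.1 and use Eq. (N.2). For smaller $N$, Eq. (N.2) alone suffices. □

Put $\zeta=(\beta B)^{1/2}\xi$. The kernel of $\mathsf K$ is $e^{\langle g\zeta,h\zeta\rangle}/Z(x^\star)$. Thus $\mathsf K$ is a positive semidefinite convolution operator. It fixes constants and preserves each $\mathcal H_\ell$, and $u=\sum_{\ell\ge1}\mathsf K\mu_\ell$.

**Lemma B.3 (Spectrum).** *All eigenvalues of $\mathsf K$ on $\mathcal H_\ell$ lie in $[\beta^{-C}e^{-C\omega(\ell)},\ \beta^Ce^{-c\omega(\ell)}]$.*

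*Proof.* Convolution with an element of $\mathcal P_{\ell-1}$ annihilates $\mathcal H_\ell$. The upper bound therefore follows from Lemma B.1 and Eq. (N.2).

Since $Z(x^\star)\le e^{\|\zeta\|^2}$, it suffices to prove the lower bound for convolution with $k(g)=e^{\langle g\zeta,\zeta\rangle-\|\zeta\|^2}$. For $s\asymp\beta$, let $a_\ell(s)>0$ be the Fourier coefficients of $e^{s(\cos\theta-1)}=e^{-2s}e^{2s\cos^2(\theta/2)}$. Expanding the exponential gives

$$a_\ell-a_{\ell+1}=\sum_{m\ge\ell}e^{-2s}\frac{(2s)^m}{m!}\,4^{-m}\binom{2m}{m+\ell}\frac{2\ell+1}{m+\ell+1}.$$

If $\ell\le s$, the term $m=\lceil2s\rceil$ is at least $\beta^{-C}e^{-C\ell^2/\beta}$, by Stirling's formula. If $\ell>s$, the term $m=\ell$ is at least $e^{-2\ell}(s/2\ell)^\ell$. In both cases,

$$a_\ell\ge a_\ell-a_{\ell+1}\ge\beta^{-C}e^{-C\omega(\ell)}. \tag{B.3}$$

In (S2), $k=\prod_je^{s_j(\cos j\theta-1)}$, where $j$ runs over the frequencies present and $s_j\asymp\beta$. Bézout's identity gives $\ell=\sum_jjn_j$ with $|n_j|\le C\ell$. The $\ell$th Fourier coefficient of $k$ is at least $\prod_ja_{|n_j|}(s_j)$, and Eq. (B.3) applies.

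In (S3), $k(R)=e^{\operatorname{tr}S(R-I)}$, where $S=\zeta^\top\zeta$ has all eigenvalues of order $\beta$. Let $s$ be the smallest. Then

$$k=e^{s(\cos\theta-1)}k_1,\qquad k_1(R)=e^{\operatorname{tr}(S-sI/2)(R-I)}.$$

The function $k_1$ is positive definite, has mean at least $\beta^{-C}$, and remains positive definite when its mean is subtracted. By the Schur product theorem, convolution with $k$ dominates $\beta^{-C}$ times convolution with $e^{s(\cos\theta-1)}$. By Weyl's integration formula, the latter acts on $\mathcal H_\ell$ as the scalar $(a_\ell-a_{\ell+1})/(2\ell+1)$. Apply Eq. (B.3). □

## C Lower-Bound Proofs

Write $\phi=\|u\|_2$. The first lemma uses the Fejér-kernel argument for power sums (Montgomery, 1994).

**Lemma C.1 (Every finite bank leaves a ripple).** *A bank of $Q$ poses has $\phi\ge\beta^{-C}\exp(-C\omega(Q^{1/q}))$.*

*Proof.* Choose $n\le CQ^{1/q}$ with $\dim\mathcal P_n\ge2Q$, and let $w_i$ be the weights. Convolution with $J_n$ is a contraction with range in $\mathcal P_{2n}$, and $J_n\ge0$. Hence

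$$\sum_{\ell\le2n}\|\mu_\ell\|_2^2\ge\iint J_n(g^{-1}h)\,d\mu(g)\,d\mu(h)\ge J_n(e)\sum_iw_i^2\ge2.$$

The term $\ell=0$ equals one. Apply Lemma B.3 to the other terms. □

### C.1 Proof of Proposition 1

Use the feature map $\mathsf e(w)=\bigoplus_{j\ge0}w^{\otimes j}/\sqrt{j!}$, for which $\langle\mathsf e(v),\mathsf e(w)\rangle=e^{\langle v,w\rangle}$. The group acts orthogonally on the feature space. The operators $\Pi_\ell=\int R_\ell(g)\,g\,d\nu(g)$ are mutually orthogonal projections with sum $I$.

Let $x$ lie within $2\beta^{-1/2}$ of $\mathcal O$. Put $w=\beta^{1/2}B^{-1/2}x$ and $\mathsf m=\int\mathsf e(g\zeta)\,d\mu(g)$. Then $Z_\mu(x)=\langle\mathsf m,\mathsf e(w)\rangle$, and the degree-zero part of this inner product is $Z(x)$. Therefore

$$|Z_\mu(x)-Z(x)|\le\sum_{\ell\ge1}\|\Pi_\ell\mathsf m\|\,\|\Pi_\ell\mathsf e(w)\|. \tag{C.1}$$

Since $\|w\|^2\le C\beta$ and $R_\ell\perp\mathcal P_{\ell-1}$, Lemma B.1 gives

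$$\|\Pi_\ell\mathsf e(w)\|^2=\int R_\ell(g)e^{\langle gw,w\rangle}d\nu(g)\le2(2\ell+1)e^{\|w\|^2-c_1\omega(\ell)}. \tag{C.2}$$

For the other factor, $\Pi_\ell\mathsf m=\int\mathsf e(g\zeta)\mu_\ell(g)\,d\nu(g)$, so

$$\|\Pi_\ell\mathsf m\|^2=Z(x^\star)\langle\mu_\ell,\mathsf K\mu_\ell\rangle\le e^{\|\zeta\|^2}\|\mu_\ell\|_2\,\phi. \tag{C.3}$$

We have two bounds on $\|\mu_\ell\|_2$. It is at most $2\ell+1$ by Eq. (B.1), and at most $\beta^Ce^{C_1\omega(\ell)}\phi$ by Lemma B.3. Take their weighted geometric mean, giving the second a weight $\vartheta\in(0,1)$ with $\vartheta C_1\le c_1/2$:

$$\|\mu_\ell\|_2\le\beta^C(2\ell+1)e^{c_1\omega(\ell)/2}\phi^\vartheta.$$

Substitute into Eqs. (C.1)–(C.3) and sum using Eq. (N.1). This gives

$$|Z_\mu(x)-Z(x)|\le\beta^C\phi^{(1+\vartheta)/2}\,e^{(\|\zeta\|^2+\|w\|^2)/2}.$$

Choose $h$ with $\|x-hx^\star\|\le2\beta^{-1/2}$. Then $\|w-h\zeta\|\le C$, so the last exponent is at most $\langle h\zeta,w\rangle+C\le\beta H(x)+C$. By Eq. (N.2),

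$$|f(x)|\le\beta^C\phi^{(1+\vartheta)/2},\qquad\|D^jf(x)\|\le C_j\beta^{C+j}\quad(j\ge0).$$

On balls of radius $\beta^{-1/2}$ centered in $\mathcal V$, apply the rescaled interpolation inequality $\|f\|_{C^2}\le C_j\|f\|_{C^0}^{1-2/j}\|f\|_{C^j}^{2/j}$. Any fixed $j$ with $(1+\vartheta)(1-2/j)>1$ gives Eq. (6). □

### C.2 Lower bound in Theorem 1, and Proposition 2

Let a bank of $Q$ poses have $\operatorname{Err}_T\le\varepsilon\le\beta^{-p}$.

**The ripple is small.** Accuracy of the first step gives $\|\nabla\log(1+f)\|\le\beta\varepsilon$ on $\mathcal O$. Since $u$ has mean zero, it vanishes somewhere. Hence

$$\phi\le C\beta\varepsilon\le\beta^{2-p},\qquad\Gamma:=\max\|\operatorname{grad}u\|\ge c\phi. \tag{C.4}$$

By Lemma C.1, $\phi>0$. For large $p$, the factor $\beta^{-C}$ in that lemma is at least $\phi^{1/2}$, so

$$\log(1/\phi)\le C\omega(Q^{1/q}). \tag{C.5}$$

**The remainder cannot cancel it.** Put $\eta=\|f\|_{C^2(\mathcal V)}$. For large $p$, Proposition 1 and Eq. (C.4) give $\beta^3\eta^2\le\phi/\beta$. Both smallness conditions of Lemma A.2(c) follow.

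**The drift keeps its direction.** Put $m=\lceil KN_\beta(\log(1/\phi))\rceil$, with $K$ a large constant. Lemma B.3 and Eqs. (B.1) and (N.1) give

$$\Big\|\sum_{\ell>m}\mathsf K\mu_\ell\Big\|_{C^2}\le\beta^Ce^{-c\omega(m)}\le\phi^2.$$

The rest of $u$ lies in $\mathcal P_m$ and has first derivatives of size at most $C\Gamma$. Bernstein's inequality, applied to those derivatives, shows that $\operatorname{grad}u$ is $Cm\Gamma$-Lipschitz. Lemma A.2(c) now gives

$$\varepsilon\ge c\min\{T\phi/\beta,\ 1/m\}. \tag{C.6}$$

**Conclusion.** Eqs. (C.5) and (N.1) imply $m\le CQ^{1/q}$. If the minimum in Eq. (C.6) is $1/m$, then $Q\ge c\varepsilon^{-q}$. Otherwise $\phi\le C\beta\varepsilon/T$, so $\log(1/\phi)\ge L/2$, and Eq. (C.5) gives $Q\ge cN_\beta(L)^q$. This proves the lower bound.

When $T=\infty$, Eq. (C.6) forces $m\ge c/\varepsilon$. Hence $\log(1/\phi)\ge c\omega(1/\varepsilon)$. Since $\eta\le\phi^{1/2}$, Proposition 2 follows. □

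## D Upper-Bound Proofs

### D.1 Finite depth

Apply Lemma B.2 to $\mu'=\nu$ with $N=\lceil KN_\beta(L)\rceil$. Then $\omega(N)\ge KL$, and $L\ge\log\beta$. For a large constant $K$, Lemma A.2(a) gives

$$\operatorname{Err}_T\le CT\beta^Ce^{-cKL}\le\varepsilon.$$

Thus $Q^\star\le CN_\beta(L)^q$.

### D.2 A potential with short ascent paths

**Lemma D.1.** *There is $\delta>0$ such that, for every $0<r\le\delta$, there is a mean-zero $\Phi\in\mathcal P_{C/r}$ with $|\Phi|\le r$, $\|\operatorname{grad}\Phi\|\le1$, and the following property. Call $y$ steep if $\|\operatorname{grad}\Phi(y)\|>\delta$. Let $y_0,\dots,y_k\in\mathcal O$ have steps of length at most $\delta r$ and satisfy $\|y_k-y_0\|\ge r$. Then the steps that start at steep points have total length at least $r/2$.*

*Proof.* Until the last sentence, constants do not depend on $\delta$. Let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal O$, and let $z(y)$ be a point of $\mathcal N$ nearest to $y$. Put $\Phi_0(y)=-\|y-z(y)\|^2/(2r)$. This function is Lipschitz, with values in $[-r/2,0]$. Almost everywhere,

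$$\operatorname{grad}\Phi_0(y)=\operatorname{Proj}_{T_y\mathcal O}\frac{z(y)-y}{r}=\frac{z(y)-y}{r}+O(r).$$

By Eq. (B.2), for $n=\lceil C/(\delta^2r)\rceil$ the kernel $J_n$ has mass at most $\delta$ outside $\{\theta\le\delta r\}$. Let $\Phi(y)$ be $\int\Phi_0(gy)J_n(g)\,d\nu(g)$ minus its mean. Then $\Phi\in\mathcal P_{2n}$, the two size bounds hold, and

$$\operatorname{grad}\Phi(y)=\int g^{-1}\operatorname{grad}\Phi_0(gy)\,J_n(g)\,d\nu(g).$$

If $\theta(g)\le\delta r$, then $z(gy)$ belongs to

$$I(y)=\{z\in\mathcal N:\|z-y\|\le\operatorname{dist}(y,\mathcal N)+C\delta r\}.$$

Hence $\operatorname{grad}\Phi(y)=(\bar z-y)/r+O(\delta)$ for some $\bar z\in\operatorname{conv}I(y)$. A point $y$ that is not steep therefore lies within $C\delta r$ of $\operatorname{conv}I(y)$.

Suppose that two such points $y,y'$ have the same set $I$. The affine function $z\mapsto\|z-y\|^2-\|z-y'\|^2$ has oscillation at most $C\delta r^2$ on $I$, and hence on $\operatorname{conv}I$. Its gradient has norm at most $Cr$, and its values at $y$ and $y'$ differ by $2\|y-y'\|^2$. Thus $\|y-y'\|\le C\sqrt\delta\,r$.

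As $y$ ranges over a ball of radius $r$, the set $I(y)$ takes at most $C$ values, because $\mathcal N$ is $r$-separated. So the non-steep points of that ball lie in at most $C$ sets of diameter $C\sqrt\delta\,r$.

Stop the sequence when $d_t=\|y_t-y_0\|$ first reaches $r$. The intervals with endpoints $d_t,d_{t+1}$ cover $[0,r]$, and each is no longer than its step. Those that come from non-steep points cover a set of measure at most $C\sqrt\delta\,r$. Choose $\delta$ so that this is at most $r/2$. □

### D.3 Unlimited depth

Let $r\le1/\beta$, and take $\Phi$ from Lemma D.1. We construct a bank of $Cr^{-q}$ poses with $\operatorname{Err}_\infty\le Cr$.

**Construction.** Put $\Omega=\omega(1/r)\ge(\log2)/r$. Every fixed power of $\beta$ or $1/r$ is at most $e^{C\Omega}$. By Lemma B.3, the mean-zero polynomial $\varphi=\mathsf K^{-1}\Phi$ satisfies $\|\varphi\|_\infty\le e^{C\Omega}$.

Let $a=e^{-K\Omega}$, with $K$ a large constant. Then $\mu'=(1+a\varphi)\nu$ is a probability measure. Its relative error equals $a\Phi$ on $\mathcal O$ and has $C^2(\mathcal U)$ norm at most $ae^{C\Omega}$.

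Apply Lemma B.2 to $\mu'$ with $N=\lceil K'/r\rceil$, where the constant $K'$ is so large that the quadrature error is at most $a^2$. The resulting bank $\mu$ has at most $Cr^{-q}$ poses, and

$$\|f\|_{C^2(\mathcal U)}\le\eta:=a^{0.9},\qquad\|u-a\Phi\|_{C^1}\le Ca^2. \tag{D.1}$$

Put $\tau=a/\beta$. For large $K$ we have $\beta^2\eta^2\le\tau r^2$ and $\eta\log(1/\eta)\le r^2$.

**The transient.** Fix any query in $\mathcal U$, and put $t_0=\lceil\log_2(1/\eta)\rceil$. By Lemma A.2(a), the two trajectories differ by at most $Ct_0\eta\le r$ up to time $t_0$. After that time the continuous trajectory moves a total distance of at most $C\eta$, and the sampled one stays within $C\eta$ of $\mathcal O$. It remains to bound $\|y_t-y_{t_0}\|$ for $t\ge t_0$.

**Trapping.** By Lemma A.2(b) and Eq. (D.1),

$$y_{t+1}-y_t=\tau\operatorname{grad}\Phi(y_t)+O(\tau r^2).$$

Every step has length at most $2\tau\le\delta r$. A step from a steep point has length at least $\tau\delta/2$.

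The continuous energy $E$ is constant on $\mathcal O$, has zero gradient there, and has bounded Hessian on $\mathcal U$. Since $E_\mu=E-\beta^{-1}\log(1+f)$,

$$E_\mu(x_t)=E(x^\star)-\tau\Phi(y_t)+O(\eta^2).$$

The total energy drop after time $t_0$ is therefore at most $C\tau r$. The projection onto $\mathcal O$ is Lipschitz near $\mathcal O$, so Eq. (N.3) gives

$$\sum_{t\ge t_0}\|y_{t+1}-y_t\|^2\le C\tau r.$$

Dividing by $\tau\delta/2$ shows that the steps from steep points have total length at most $Cr/\delta$.

Now divide the times after $t_0$ into consecutive blocks, ending each block when $y_t$ first reaches distance $r$ from its position at the start of the block. By Lemma D.1, at most $C/\delta$ blocks are completed. Within a block the displacement is at most $2r$. Hence $\|y_t-y_{t_0}\|\le Cr$ for all $t\ge t_0$, and $\operatorname{Err}_\infty(\mu)\le Cr$.

Taking $r=c\varepsilon$ gives $Q^\star\le C\varepsilon^{-q}$ at every depth. Together with Appendices C.2 and D.1, this proves Theorem 1. □

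## E Random Banks and Several Memories

**Proof of Theorem 2.** Constants here may depend on $\beta$ and on the failure probability $\delta$. The function $f$ is an average of $Q$ independent, centered, smooth random functions. Its squared Sobolev norm of any fixed order on the ball of radius two has expectation $O(1/Q)$. By Sobolev embedding and Markov's inequality, $\|f\|_{C^2(\mathcal U)}\le CQ^{-1/2}$ with probability at least $1-\delta/2$.

By the central limit theorem, $\sqrt Q\mu_1$ converges in law to a standard Gaussian in $\mathcal H_1$. For large $Q$, with probability at least $1-\delta/2$, we therefore have $\Gamma\ge c\|\mathsf K\mu_1\|_2\ge cQ^{-1/2}$.

On the intersection of these events, Lemma A.2(c) applies with $\eta=CQ^{-1/2}$ and $m=C$, and gives the lower bound. The upper bound follows from Lemma A.2(a), since all states after the first step lie in the unit ball. □

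**Proof of Corollary 1.** For $x\in\mathcal U$ and $z$ in another orbit,

$$H(x)-\langle z,x\rangle=\tfrac12\big(\|x-z\|^2-\operatorname{dist}(x,\mathcal M)^2\big)\ge4r_0^2.$$

Divide the total evidence by the target prior times $Z$. By Eq. (N.2), the other orbits then add to $f$ a term of $C^2(\mathcal U)$ norm at most $b:=e^{-2r_0^2\beta}$, however they are sampled. The hypothesis on $L$ gives $b\le(\varepsilon/T)^2$. By Lemma A.2(a), the full continuous network stays within $\varepsilon/4$ of the single-orbit one for $T$ steps. The same lemma, with the quadrature of Appendix D.1, proves sufficiency.

For necessity, a matching sampled network stays within $2\varepsilon$ of the single-orbit continuous one. Let $\phi$ refer to the target bank alone. Accuracy of the first step again gives $\phi\le C\beta\varepsilon$, and hence Eq. (C.5).

If $\phi\le\sqrt b$, then $\log(1/\phi)\ge L$, and Eq. (C.5) gives the claim. Otherwise the added term has $C^2$ norm at most $\phi^2$. Like the high-degree tail in Appendix C.2, it changes the bounds on $\eta$, $\Gamma$ and the Lipschitz constant only by constant factors. That proof therefore gives $Q\ge c\min\{1/\varepsilon,N_\beta(L)\}^q$. In the present range, $N_\beta(L)\asymp\sqrt{\beta L}\le1/\varepsilon$. □
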